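\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Hel}{\operatorname{Hel}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\KL}{\operatorname{KL}}

\title{Regret Linear in the Number of Actions Is Optimal for\\
Restless Multi-Armed Multi-Action Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimax regret of restless bandits with multiple actions. Each of $N$ arms is an unknown Markov decision process (MDP) with $S$ states and aperiodic diameter $D$. Action $a\in\{0,\dots,A\}$ costs $a$ units, at most $K=\alpha N$ units can be spent in a slot, and any of the $T$ slots may be given up to query a generative model. Xiong, Li and Singh state a regret bound of $O(SAK\sqrt T)$ for this problem. A single MDP can be learned with regret proportional to $\sqrt A$, so the factor $A$ looks improvable. We prove that it is not. Every learner has regret
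\[
\Omega\Big(N\min\Big\{(DSA)^{1/3}T^{2/3},\ A\sqrt{DST/\alpha}\Big\}\Big),
\]
even when rewards are known and each transition has at most two outcomes. For $N\ge T^2$ we give an algorithm, based on linear programming, that respects the budget in every slot and matches this bound up to a logarithm when the number of outcomes per transition is bounded. In that regime the generative model improves the minimax rate precisely for horizons below $DSA^4/\alpha^3$. The algorithm enforces the budget by an auction in which the arms hold random amounts of artificial money.
\end{abstract}

\section{Introduction}

We consider the restless multi-armed multi-action bandit, or R(MA)$^2$B, of Xiong, Li and Singh~\cite{xls}. As in Whittle's model~\cite{whittle}, the arms are independent MDPs that compete for a common resource. The decision maker chooses how much of the resource each arm receives, from $0$ up to $A$ units. Exact planning is intractable~\cite{pt}, and guarantees are usually sought when the number of arms $N$ and the budget $K$ grow in proportion~\cite{ww}.

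For unknown arms, \cite{xls} first samples all state-action pairs from a generative model and then commits to an index policy. Its Theorem~2 states a regret of $O(SAK\sqrt T)$, where the factor $A$ comes from sampling the actions one after another. There are good reasons to expect $\sqrt A$ instead. For one MDP of diameter $D$, the minimax regret over long horizons is $\tilde\Theta(\sqrt{DSAT})$~\cite{jao,zj}. For arms that share a budget but have no states, regret $\tilde O(\sqrt{KNAT})$ is attainable~\cite{zuo}. We show that states and a budget together are harder than either one alone.

Earlier work does not determine the dependence on $A$, for three reasons. First, the lower bounds known to us do not use activation costs. They come from a single MDP~\cite{jao}, which suggests $N\sqrt{DSAT}$ for $N$ arms, or from uncontrolled arms with hidden states~\cite{orab}. Second, scalable regret bounds often treat binary actions and a surrogate benchmark, such as the Whittle policy~\cite{am} or a Lagrangian~\cite{ucw}. Studies of multiple actions concentrate on convergence or on the growth in $T$~\cite{killian,xwl,fmn}. Third, the recent analysis of Wu, Zurek, Wang and Xie~\cite{wzwx} covers heterogeneous arms, hard budgets and a generative model, but it treats the largest cost as a constant and assumes that the arms mix uniformly under all policies. Both assumptions hide the effect studied here. Our contributions are as follows.

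\noindent$\bullet$ \textbf{A lower bound linear in the number of actions.}
For fixed $K/N$ and long horizons, every learner has regret $\Omega(AK\sqrt{DST})$, with or without the generative model (Theorem~\ref{thm:lower}). Thus the dependence on $A$, $K$ and $T$ stated in~\cite{xls} cannot be improved. The reason is that an arm may be easy to steer, but only by actions that the budget can rarely afford.

\noindent$\bullet$ \textbf{A matching learning algorithm.}
With many arms, our algorithm Auction-UCB attains the lower bound in all of $N,K,A,S,D$ and $T$, up to a logarithm and the square root of the number of outcomes per transition (Theorem~\ref{thm:upper}). The benchmark is the true optimal reward rate. The main tool is a rule for executing a plan that was computed from an inaccurate model. Even when requests differ in size by a factor of $A$, the fraction of arms that it refuses is of the order of a Hellinger distance between the planned and the true paths.

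\noindent\textbf{Notation.} We write $[N]=\{1,\dots,N\}$ and $\iota=\log(2NSAT)$. The letters $c,C$ denote positive absolute constants that may change between occurrences. The Hellinger distance is given by $\Hel^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. We use the standard inequalities $\TV\le\Hel\le\sqrt{\KL}$ and the following consequence of Cauchy--Schwarz:
\begin{equation}\label{eq:hel}
|\E_Pf-\E_Qf|\le\big(\sqrt{\E_Pf^2}+\sqrt{\E_Qf^2}\big)\Hel(P,Q).
\end{equation}

\section{System Model}

Arm $n\in[N]$ is a unichain MDP with at most $S$ states, actions $\{0,\dots,A\}$ and kernel $P_n$. Its rewards lie in $[0,1]$ and have mean $\bar r_n(s,a)$. The passive action $0$ earns nothing. All states are observed, and the arms move independently given their actions. In each slot the actions must satisfy
\[
\sum_{n=1}^N a_n(t)\le K,
\]
where $K$ is an integer. We put $\alpha=K/N$.

An arm has \emph{aperiodic diameter} at most $D$ if there is an integer $d\in[1,D]$ with the following property: for all states $s,s'$, some policy started in $s$ is in $s'$ after exactly $d$ steps with probability at least $d/D$. By repeating the attempt, the usual diameter~\cite{jao} is then at most $D$. An arm has \emph{branching} at most $\Gamma$ if each $P_n(\cdot|s,a)$ has at most $\Gamma$ atoms. One may always take $\Gamma=S$. Let $\cM$ be the class of instances whose arms satisfy both bounds.

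The learner knows $N,K,S,A,D,\Gamma$ and $T$. In each slot it does one of two things. It may \emph{act}, by applying a feasible action vector and observing each arm's reward and next state. Or it may \emph{sample}, by naming one state-action pair for each arm and receiving an independent reward and next state for each. Sampling is not subject to the budget, earns nothing, and leaves the real arms where they are. This is the accounting used for the planning phase of~\cite{xls}, except that we allow sampling to be adaptive and to occur at any time.

Let $\xi^{opt}$ be the best long-run average reward of a feasible policy from the initial state. As in~\cite{xls}, the regret is
\[
\Delta(T)=T\xi^{opt}-\E[\text{reward collected in $T$ slots}].
\]

\begin{remark}
A bound on the usual diameter would not suffice. Let $K=N$, and let each arm alternate between two states, except that it stays put with probability $T^{-2}$. An arm earns $1$ when it is in the first state and receives at least two units. Then $\xi^{opt}=N/2-O(\sqrt N)$. If the arms start in the same state, every policy collects at most $NT/4+O(N)$, even with a known model.
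\end{remark}

\section{A Lower Bound on the Regret}

\subsection{The Repair Problem}\label{sec:instance}

The hard instance has $M=\lfloor N/6\rfloor$ \emph{machines} and $N-M$ \emph{buyers}. Set
\begin{equation}\label{eq:par}
\lambda=\frac1{\lceil2\alpha\rceil},\qquad d=\Big\lfloor\frac D2\Big\rfloor,\qquad
q=\frac2{Ad},\qquad H=\frac\lambda q,\qquad \phi=\frac{1-\lambda}H .
\end{equation}
A buyer has one state and earns $\min\{1,\lambda a\}$ from action $a$. The buyers fix the value of a unit of budget at $\lambda$.

A machine has one \emph{working} state and $S-1$ \emph{broken} states. The broken states form a binary tree of depth at most $\log_2S$, and the machine starts at the root.
\begin{itemize}
\item The passive action sends the machine to the root from every state.
\item In the working state, any action $a\ge1$ earns $1$. The machine then fails, moving to the root, with probability $\phi$. Otherwise it keeps working.
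\item In a broken state, action $a\ge1$ earns nothing and repairs the machine with probability $qa$. If there is no repair, actions $1$ and $2$ move to the left and right child when that child exists. In all other cases the state is unchanged.
\end{itemize}
A \emph{candidate} is a pair consisting of a broken state and an action $a>A/2$. There are $Q\ge SA/4$ candidates. Each machine is independently \emph{plain} with probability $1/2$. Otherwise it has one uniformly chosen \emph{special} candidate, whose repair probability is $(1+\epsilon)qa$ for a parameter $\epsilon\in(0,1]$.

Hiding one slightly better transition in a tree is the device of Jaksch, Ortner and Auer~\cite{jao}. What we add is the role of the budget. On its own, a machine is repaired in about $D$ slots. But the budget pays for a candidate only once in about $A/\alpha$ slots per machine, so a cycle of failure and repair takes about $H\asymp DA/\alpha$ slots. The learner must therefore compare $Q$ candidates using only $T/H$ repairs. The number of actions enters twice, through $Q$ and through $H$.

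\subsection{The Lower Bound}

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C_0>0$ such that the following holds. Let $S,\Gamma\ge2$, $6\le N\le K$, $C_0\alpha\le A\le K/2$, $D\ge C_0\log S$ and $T\ge DSA$. For every learner there is an instance in $\cM$, with known rewards, on which
\[
\Delta(T)\ge cN\min\Big\{(DSA)^{1/3}T^{2/3},\ A\sqrt{DST/\alpha}\Big\}.
\]
If the learner never samples, there is such an instance with $\Delta(T)\ge cN\min\{T,\ A\sqrt{DST/\alpha}\}$.
\end{theorem}

\begin{remark}
For long horizons the bound exceeds $N\sqrt{DSAT}$, the cost of learning $N$ unconstrained MDPs, by the factor $\sqrt{A/\alpha}$. Two states per arm are enough for this effect. The theorem places no limit on computation and no upper limit on $T$.
\end{remark}

\section{Reinforcement Learning with an Auction Policy}

It remains to ask whether the lower bound can be attained. The algorithm of~\cite{xls} does not settle this, because its stated bound cannot hold in the worst case. With $\sqrt T$ samples, two single-state arms whose means differ by $T^{-1/4}$ are confused with constant probability, and committing to the wrong one costs $T^{3/4}$.

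\subsection{The Auction-UCB Algorithm}

Let $W=\lceil DA/\alpha\rceil$. We divide the acting slots into \emph{blocks} of length $B\ge W$, and each block into \emph{windows} of length $W$. The last block, and the last window of a block, may be shorter. At the start of each window we plan up to the end of the block.

\noindent\textbf{Optimistic planning.}
Suppose that the estimates $\hat P_i,\hat r_i$ for the triple $i=(n,s,a)$ use its first $m_i\ge1$ samples. Put $x_i=\sqrt{4\iota/m_i}$ and $\tilde r_i=\min\{1,\hat r_i+x_i\}$. Let $\cP_i$ be the polytope of probability vectors $\tilde P$ with
\[
\Big|\sqrt{\tilde P(s')}-\sqrt{\hat P_i(s')}\Big|\le x_i\quad\forall s',
\qquad \sum_{s':\,\hat P_i(s')=0}\tilde P(s')\le\Gamma x_i^2 .
\]
If $m_i=0$, then $\tilde r_i=1$ and $\cP_i$ is the whole simplex.

\noindent\textbf{The extended LP.}
With $\tau$ slots left in the block and joint state $\bs$, we solve the following program in $z\ge0$, where $\mu_n(s,a;t)=\sum_{s'}z_n(s,a,s';t)$:
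\begin{align}
V_\tau(\bs)=\max\ &\sum_{t=1}^\tau\sum_{n,s,a}\mu_n(s,a;t)\,\tilde r_{(n,s,a)}\label{eq:lp}\\
\text{s.t. }&\sum_{n,s,a}a\,\mu_n(s,a;t)\le K,\qquad z_n(s,a,\cdot\,;t)\in\mu_n(s,a;t)\,\cP_{(n,s,a)},\nonumber\\
&\sum_a\mu_n(s,a;1)=\one\{s=s_n\},\qquad
\sum_a\mu_n(s,a;t+1)=\sum_{s',a'}z_n(s',a',s;t)\quad(t<\tau).\nonumber
\end{align}
Normalizing $\mu_n$ gives a time-dependent randomized policy $\chi_n$ for each arm. Normalizing $z_n$ gives time-dependent \emph{planned kernels} in the sets $\cP_i$. Where a normalizing sum vanishes, we use the passive action or any member of $\cP_i$, respectively.

\noindent\textbf{The auction.}
At the start of a window each arm receives an independent purse $u_n$, uniform on $(0,1]$. In each slot, every arm that has not yet been refused requests an action drawn from $\chi_n$. It can afford action $a$ at price $\eta$ if $\eta a$ is strictly less than its remaining purse. We post the smallest price $\eta\ge0$ at which the affordable requests cost at most $K$ in total. These requests are \emph{served} and paid for. The other arms are \emph{refused} and stay passive until the window ends.

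\noindent\textbf{Two modes.}
In \emph{online mode} there is no sampling and $B=\lceil\sqrt{WT/(SA)}\rceil$. Here $m_i$ is the largest power of two not exceeding the number of served visits to $i$ before the current window, or $0$ if there are none. In \emph{generative mode}, $B=\lceil\sqrt{WT}\rceil$ and the estimates are formed once, from
\begin{equation}\label{eq:alloc}
m_{(n,s,a)}=\Big\lceil\frac{\Lambda}{\alpha+a}\Big\rceil\ \text{ samples},\qquad
\Lambda=(\Gamma DA)^{1/3}(T/S)^{2/3}.
\end{equation}

\begin{algorithm}[h]
\caption{Auction-UCB}
\begin{algorithmic}[1]
\STATE In generative mode, collect the samples in \eqref{eq:alloc}.
\FOR{each window}
\STATE Form $\cP_i$ and $\tilde r_i$, and solve \eqref{eq:lp} from the current state to the end of the block.
\STATE Draw new purses, and run the policies $\chi_n$ through the auction until the window ends.
\ENDFOR
\end{algorithmic}
\end{algorithm}

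\begin{remark}
The extended LP is the one used in~\cite{xls}, following~\cite{rm,emp}, with narrower confidence sets. Re-solving a relaxation is standard in planning~\cite{ghosh,gn}, and cutting an average-reward problem into finite horizons appears in~\cite{wei}. Markets with slightly unequal artificial incomes are used for allocation in~\cite{budish}. To our knowledge, the guarantee for the auction under a wrong model (Lemma~\ref{lem:auction}) is new.
\end{remark}

\subsection{Regret Bound}

\begin{theorem}\label{thm:upper}
Let $1\le\alpha\le A$, $T\ge DSA$ and $N\ge T^2$. On every instance in $\cM$, Auction-UCB satisfies the budget in every slot, and
\[
\Delta(T)\le
\begin{cases}
C\iota\,NA\sqrt{\Gamma DST/\alpha}&\text{in online mode},\\[2pt]
C\iota\,N(\Gamma DSA)^{1/3}T^{2/3}&\text{in generative mode}.
\end{cases}
\]
\end{theorem}

The proof has two main steps. The first shows that changing the state of one arm changes $V_\tau$ by $O(W)$, however large $\tau$ is. The second shows that, in one window, the fraction of arms that leave their planned paths is of the order of the square root of the accumulated \emph{squared} model errors. Adding up the errors slot by slot would lose the sharp rates.

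\begin{corollary}
Under the hypotheses of both theorems, the minimax regret over $\cM$ is within a factor $C\iota\sqrt\Gamma$ of
\[
\begin{cases}
N(DSA)^{1/3}T^{2/3}&\text{if }T\le DSA^4/\alpha^3,\\
NA\sqrt{DST/\alpha}&\text{if }T\ge DSA^4/\alpha^3.
\end{cases}
\]
Without the generative model, it is within the same factor of $N\min\{T,A\sqrt{DST/\alpha}\}$.
\end{corollary}

\begin{remark}
For fixed $\alpha$ and $D$, and $\Gamma=S$, the online bound is $\tilde O(SAK\sqrt T)$. So the expression in~\cite{xls} is attainable with many arms. A fixed ratio $\alpha<1$ changes only the constants. For the lower bound, apply Theorem~\ref{thm:lower} to $K$ arms and give the others zero reward. The upper bound uses $\alpha\ge1$ only in the final estimates for generative mode, which then hold with constants depending on $\alpha$.
\end{remark}

\section{Conclusion}

We showed that a shared budget raises the regret of learning from $\sqrt A$ to $A$, and we located the horizon beyond which a generative model stops helping. Two gaps remain. The upper bound assumes $N\ge T^2$, while the lower bound does not. For dense kernels the two bounds also differ by a factor of up to $\sqrt S$, apart from the logarithm.

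\begin{thebibliography}{99}\small
\bibitem{xls} G. Xiong, J. Li and R. Singh. Reinforcement learning for finite-horizon restless multi-armed multi-action bandits. arXiv:2109.09855, 2021.
\bibitem{whittle} P. Whittle. Restless bandits: activity allocation in a changing world. \emph{J. Appl. Probab.}, 1988.
\bibitem{pt} C. Papadimitriou and J. Tsitsiklis. The complexity of optimal queuing network control. \emph{Math. Oper. Res.}, 1999.
\bibitem{ww} R. Weber and G. Weiss. On an index policy for restless bandits. \emph{J. Appl. Probab.}, 1990.
\bibitem{jao} T. Jaksch, R. Ortner and P. Auer. Near-optimal regret bounds for reinforcement learning. \emph{JMLR}, 2010.
\bibitem{zj} Z. Zhang and X. Ji. Regret minimization for reinforcement learning by evaluating the optimal bias function. \emph{NeurIPS}, 2019.
\bibitem{zuo} J. Zuo and C. Joe-Wong. Combinatorial multi-armed bandits for resource allocation. arXiv:2105.04373, 2021.
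\bibitem{orab} R. Ortner, D. Ryabko, P. Auer and R. Munos. Regret bounds for restless Markov bandits. arXiv:1209.2693, 2012.
\bibitem{am} N. Akbarzadeh and A. Mahajan. On learning Whittle index policy for restless bandits with scalable regret. arXiv:2202.03463, 2022.
\bibitem{ucw} K. Wang, L. Xu, A. Taneja and M. Tambe. Optimistic Whittle index policy: online learning for restless bandits. arXiv:2205.15372, 2022.
\bibitem{killian} J. Killian, A. Biswas, S. Shah and M. Tambe. Q-learning Lagrange policies for multi-action restless bandits. arXiv:2106.12024, 2021.
\bibitem{xwl} G. Xiong, S. Wang and J. Li. Learning infinite-horizon average-reward restless multi-action bandits via index awareness. \emph{NeurIPS}, 2022.
\bibitem{fmn} J. Fu, B. Moran and J. Ni\~no-Mora. Multi-action restless bandits with weakly coupled constraints: simultaneous learning and control. arXiv:2412.03326, 2024.
\bibitem{wzwx} T. Wu, M. Zurek, W. Wang and Q. Xie. Lyapunov-based sample complexity analysis for weakly-coupled MDPs. arXiv:2606.14095, 2026.
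\bibitem{rm} A. Rosenberg and Y. Mansour. Online convex optimization in adversarial Markov decision processes. \emph{ICML}, 2019.
\bibitem{emp} Y. Efroni, S. Mannor and M. Pirotta. Exploration-exploitation in constrained MDPs. arXiv:2003.02189, 2020.
\bibitem{ghosh} A. Ghosh, D. Nagaraj, M. Jain and M. Tambe. Indexability is not enough for Whittle: improved, near-optimal algorithms for restless bandits. arXiv:2211.00112, 2022.
\bibitem{gn} N. Gast and D. Narasimha. Model predictive control is almost optimal for restless bandit. arXiv:2410.06307, 2024.
\bibitem{wei} C.-Y. Wei, M. Jafarnia-Jahromi, H. Luo and R. Jain. Learning infinite-horizon average-reward MDPs with linear function approximation. \emph{AISTATS}, 2021.
\bibitem{budish} E. Budish. The combinatorial assignment problem: approximate competitive equilibrium from equal incomes. \emph{J. Political Economy}, 2011.
\bibitem{jayram} T. S. Jayram. Hellinger strikes back: a note on the multi-party information complexity of AND. \emph{RANDOM}, 2009.
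\bibitem{fkqr} D. Foster, S. Kakade, J. Qian and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
\bibitem{blm} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:lower}}

We bound the regret averaged over the random instance of Section~\ref{sec:instance}. Take $C_0$ so large that $A\ge24\alpha$, $d\ge\max\{24,1+\log_2S\}$ and $Q\ge1512$. From \eqref{eq:par} and $\alpha\ge1$,
\[
\frac1{3\alpha}\le\lambda\le\frac1{2\alpha},\qquad
\frac{Ad}{6\alpha}\le H\le\frac{Ad}{4\alpha}\le T,\qquad
\frac1{2H}\le\phi\le\frac1H,\qquad \frac N{12}\le M\le\frac{\lambda K}2.
\]

\begin{lemma}
Every realization of the instance belongs to $\cM$.
\end{lemma}
\begin{proof}
The claim is clear for buyers. A machine has branching at most $2$. It is unichain because the root can be reached from every state under every policy.

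To be in a given broken state after $d$ steps, stay passive and then walk down the tree in the last steps. This fails only if the walk causes a repair, which has probability at most $2qd=4/A$. To be working after $d$ steps, always play $A$. This fails with probability at most $(1-qA)^d+d\phi\le e^{-2}+6\alpha/A$. Both success probabilities are at least $1/2\ge d/D$.
\end{proof}

Let $h$ equal $H$ in the working state, and $0$ in all other states of all arms. Define the \emph{advantage} of a pair as
\[
\bar r(s,a)-\lambda a+\sum_{s'}P(s'|s,a)h(s')-h(s).
\]
In a broken state it is zero, except that the special pair has advantage $\epsilon\lambda a$. In the working state it is $-H$ for $a=0$ and $-\lambda(a-1)$ for $a\ge1$. For a buyer it is nonpositive, and it is zero when $a\le1/\lambda$. Telescoping gives, for any learner and any number of slots,
\begin{equation}\label{eq:account}
\E[\text{reward}]=\lambda\,\E[\text{budget spent}]+\E[\text{sum of advantages}]-\E\sum_nh(\text{final state of }n).
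\end{equation}

\subsection{The Reward of the Optimal Policy}

\begin{lemma}\label{lem:oracle}
If $M_1$ machines have a special pair, then $\xi^{opt}\ge\lambda K+\epsilon M_1/126$.
\end{lemma}
\begin{proof}
Split the machines into $g$ groups of size at most $\lfloor K/(2A)\rfloor$. Since this size is at least $K/(4A)$, we can take $g\le 2A/(3\alpha)+1\le A/\alpha$. The groups take turns cyclically, one per slot.

Plain machines stay passive. Any other machine plays $1$ while working, and walks to its special state when broken. There it plays its special action on its turn, and action $3$ otherwise. This costs at most $3M+K/2\le K$ per slot. The rest of the budget goes to the buyers, at most $1/\lambda$ units each, which is possible because $(N-M)/\lambda\ge K$. Thus the whole budget is spent, and only special pairs have nonzero advantage.

Fix a machine with a special pair. Let $f_w,f_b,f_\star$ and $\varrho$ be the long-run expected frequencies of working slots, broken slots, special plays and repairs. Repairs and failures alternate, so $f_w=\varrho/\phi\le2H\varrho$. A broken spell with $j$ special plays lasts at most $d+g(j+1)$ slots. Hence
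\[
f_b\le(d+g)\varrho+gf_\star,\qquad \varrho\le3qf_b+2qAf_\star .
\]
Since $3q(d+g)\le6/A+6/d\le1/2$ and $g\le A$, these give $\varrho\le10qAf_\star=20f_\star/d$. Therefore
\[
1=f_w+f_b\le(2H+d+g)\varrho+gf_\star\le\frac{Ad}\alpha\varrho+\frac A\alpha f_\star\le\frac{21A}\alpha f_\star .
\]
The machine collects advantage at rate at least $\epsilon\lambda(A/2)f_\star\ge\epsilon/126$. Now apply \eqref{eq:account}.
\end{proof}

\subsection{The Reward of the Learner}

In this subsection, $\E$ also averages over the instance. Let $J$ be the expected number of sampling slots.

\begin{lemma}\label{lem:learner}
The learner's expected reward is at most
\[
\lambda K(T-J)+\frac{\epsilon MT}2\min\Big\{3,\ \frac3Q+6\sqrt\kappa\Big\},
\qquad\text{where }\ \kappa=\frac{8\epsilon^2}{dQ}\Big(\frac{24\alpha T}A+J\Big).
\]
\end{lemma}
\begin{proof}
Call a passive action in the working state a \emph{shutdown}. For a machine $n$ and a candidate $j$, let $Y_{n,j}$ count the real repairs made by $j$ whose working spell is not ended by a shutdown. The advantage of a special play is at most $\epsilon H$ times its success probability. A shutdown has advantage $-H\le-\epsilon H$. So if $j$ is special, the expected total advantage of machine $n$ is at most $\epsilon H$ times the expectation of $Y_{n,j}$.

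Let $\mathbb P_{n,j}$ and $\mathbb P_{n,0}$ be the joint laws of the history and the other machines' parameters, given that $j$ is special for $n$ and given that $n$ is plain. By \eqref{eq:account},
\begin{equation}\label{eq:learner}
\E[\text{reward}]\le\lambda K(T-J)+\frac{\epsilon H}{2Q}\sum_{n,j}\E_{n,j}Y_{n,j}.
\end{equation}
Every counted spell, except possibly the last, ends in a failure. In every instance, the number of failures of a machine is stochastically dominated by a $\mathrm{Binomial}(T,\phi)$ variable. Since $T\ge H$, the $L^2$ norm of $\sum_jY_{n,j}$ is at most $1+\sqrt2\,T/H\le3T/H$. This proves the bound with the first term of the minimum. Together with \eqref{eq:hel}, it also gives
\begin{equation}\label{eq:change}
\E_{n,j}Y_{n,j}\le\E_{n,0}Y_{n,j}+\frac{6T}H\sqrt{\KL(\mathbb P_{n,0}\|\mathbb P_{n,j})},
\qquad \sum_j\E_{n,0}Y_{n,j}\le\frac{3T}H .
\end{equation}

Let $O_{n,j}$ count the real and simulated uses of $j$ on machine $n$. The divergence between Bernoulli laws with means $x$ and $y$ is at most $(x-y)^2/(y(1-y))$. So each use contributes at most $2\epsilon^2qA=4\epsilon^2/d$. By the chain rule, and because $n$ is plain with probability $1/2$,
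\[
\KL(\mathbb P_{n,0}\|\mathbb P_{n,j})\le\frac{4\epsilon^2}d\,\E_{n,0}O_{n,j}\le\frac{8\epsilon^2}d\,\E O_{n,j}.
\]
A real use costs more than $A/2$, and a sampling slot gives at most one use per machine. Hence
\[
\sum_{n,j}\E O_{n,j}\le 2KT/A+MJ\le M(24\alpha T/A+J).
\]
The average of the $MQ$ divergences is therefore at most $\kappa$. Substitute \eqref{eq:change} into \eqref{eq:learner} and use the concavity of the square root.
\end{proof}

\subsection{Total Regret}

By Lemmas~\ref{lem:oracle} and~\ref{lem:learner}, and since $\E M_1=M/2$, the average regret is at least
\[
2MJ+\frac{\epsilon MT}2\Big(\frac1{126}-\min\Big\{3,\ \frac3Q+6\sqrt\kappa\Big\}\Big).
\]
With $c_1=10^{-5}$, choose
\[
\epsilon=c_1\min\Big\{1,\ \Big(\frac{dQ}T\Big)^{1/3},\ \Big(\frac{dQA}{\alpha T}\Big)^{1/2}\Big\}.
\]
If $J\ge\epsilon T$, the average regret is at least $\epsilon MT/2$. If $J<\epsilon T$, then $\kappa\le8(24c_1^2+c_1^3)\le200c_1^2$. In that case both $3/Q$ and $6\sqrt\kappa$ are at most $1/504$, and the average regret is at least $\epsilon MT/504$. Since $dQ\ge DSA/12$ and $T\ge DSA$, the first claim follows. If the learner never samples, then $J=0$, and the same argument works with the middle term omitted from $\epsilon$. This gives the second claim. \qed

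\section{Proof of Theorem~\ref{thm:upper}}

\subsection{The Confidence Sets}

Call the estimates \emph{valid} if $P_i\in\cP_i$ for all $i$, and $|\hat r_i-\bar r_i|\le x_i$ whenever $m_i\ge1$. Put $\delta_i=32\Gamma\iota/\max\{1,m_i\}$.

\begin{lemma}\label{lem:conf}
With probability at least $1-T^{-2}$, the estimates are valid in every window. Valid estimates satisfy $0\le\tilde r_i-\bar r_i\le\sqrt{\delta_i}$, and $\Hel^2(\tilde P,P_i)\le\delta_i$ for all $\tilde P\in\cP_i$.
\end{lemma}
\begin{proof}
Draw an independent sequence of samples for each $i$ in advance. For an empirical frequency $\hat p$ of $m$ trials, Chernoff's bound and $\Hel^2\le\KL$ give $\Pr(|\sqrt{\hat p}-\sqrt p|>x)\le2e^{-mx^2}$. Hoeffding's inequality gives the same bound for $|\hat r-\bar r|>x$. There are at most $e^\iota$ pairs $(i,m)$ with $1\le m\le T$, and at most $S+1\le e^\iota$ estimates for each. So all deviations are at most $x_i$, except with probability $2e^{-2\iota}\le T^{-2}$.

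On this event every unseen atom of $P_i$ has mass at most $x_i^2$, so $P_i\in\cP_i$. Since $\hat P_i$ has at most $\Gamma$ atoms, every member of $\cP_i$ is within squared Hellinger distance $2\Gamma x_i^2$ of $\hat P_i$. The triangle inequality finishes the proof. The case $m_i=0$ is immediate.
\end{proof}

\subsection{The Influence of One Arm}

\begin{lemma}\label{lem:lip}
Let the estimates be valid. If $\bs$ and $\bs'$ differ in $k$ arms, then $|V_\tau(\bs)-V_\tau(\bs')|\le33Wk$. Moreover, $V_\tau(\bs)\ge\tau\xi^{opt}-33WN$.
\end{lemma}
\begin{proof}
Let $\lambda_1,\dots,\lambda_\tau\ge0$ be optimal multipliers of the budget constraints at $\bs$. Define $h_{n,\tau+1}=0$ and
\[
h_{n,t}(s)=\max_{a,\ \tilde P\in\cP_{(n,s,a)}}\big\{\tilde r_{(n,s,a)}-\lambda_ta+\tilde Ph_{n,t+1}\big\}.
\]
By duality, $V_\tau(\bs')\le K\sum_t\lambda_t+\sum_nh_{n,1}(s'_n)$, with equality at $\bs'=\bs$. Let $\sigma_{n,t}=\max h_{n,t}-\min h_{n,t}$ and $\sigma=\max_{n,t}\sigma_{n,t}$. By symmetry between $\bs$ and $\bs'$, the first claim follows once we show $\sigma\le33W$.

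Write $\lambda[t,u)=\sum_{v=t}^{u-1}\lambda_v$. Staying passive is free and rewards lie in $[0,1]$. So for $t\le u\le\tau+1$,
\begin{equation}\label{eq:wait}
\min h_{n,u}\le h_{n,t}(s)\le u-t+\max h_{n,u},\qquad\text{and hence}\qquad\sigma_{n,t}\le u-t+\sigma_{n,u}.
\end{equation}
An optimal primal solution attains the maximum defining $h_{n,t}$ wherever it has positive mass. Along that solution,
\[
\E\sum_{v=t}^{u-1}\lambda_va_n(v)
=\E\Big[\sum_{v=t}^{u-1}\tilde r_{(n,s_n(v),a_n(v))}+h_{n,u}(s_n(u))-h_{n,t}(s_n(t))\Big]\le u-t+\sigma .
\]
Sum over $n$. By complementary slackness the left side becomes $K\lambda[t,u)$, so
\begin{equation}\label{eq:price}
\lambda[t,u)\le(u-t+\sigma)/\alpha .
\end{equation}

Fix an arm $n$, with the integer $d$ from its diameter bound. The true kernel is available in the maximum defining $h_{n,t}$. Steering towards a maximizer of $h_{n,t+d}$ gives
\[
\min h_{n,t}\ge-A\lambda[t,t+d)+\max h_{n,t+d}-(1-d/D)\sigma_{n,t+d}.
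\]
With \eqref{eq:wait}, this yields $\sigma_{n,t}\le d+A\lambda[t,t+d)+(1-d/D)\sigma_{n,t+d}$. Iterate $\lceil D/d\rceil$ times, and put $g=d\lceil D/d\rceil\le2D$. Whenever $t+g\le\tau+1$, we obtain
\begin{equation}\label{eq:steer}
\sigma_{n,t}\le g+A\lambda[t,t+g)+\sigma/e .
\end{equation}

We now let the arm wait until steering is cheap. Let $\ell=\lceil4A/\alpha\rceil\le5A/\alpha$. If $t+\ell g>\tau+1$, then $\sigma_{n,t}\le\ell g$ by \eqref{eq:wait}. Otherwise, by \eqref{eq:price}, one of the $\ell$ consecutive intervals of length $g$ that follow $t$ has total multiplier at most $(g+\sigma/\ell)/\alpha$. Apply \eqref{eq:wait} up to that interval and \eqref{eq:steer} on it. In both cases,
\[
\sigma_{n,t}\le\ell g+\frac A\alpha\Big(g+\frac\sigma\ell\Big)+\frac\sigma e
\le\frac54\ell g+\Big(\frac14+\frac1e\Big)\sigma .
\]
Since $\ell g\le10W$, maximizing over $n$ and $t$ gives $\sigma\le33W$.

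Finally, condition on any history of a feasible policy. Its occupancy measures over the next $\tau$ slots are feasible for \eqref{eq:lp} at the current state, and $\tilde r\ge\bar r$. Therefore $\tau\xi^{opt}\le\max_{\bs'}V_\tau(\bs')\le V_\tau(\bs)+33WN$.
\end{proof}

\subsection{The Auction}

We need a truncated form of the subadditivity of Hellinger distance~\cite{jayram,fkqr}, and include a proof.

\begin{lemma}\label{lem:chain}
Let $\nu,\tilde\nu$ be laws of a sequence of $k$ finite-valued variables. Suppose that the squared Hellinger distance between their conditional laws at step $t$ is at most $\gamma_t$, a function of the earlier steps. Then $\Hel^2(\nu,\tilde\nu)\le14b$, where $b=\E_\nu\min\{1,\sum_t\gamma_t\}$.
\end{lemma}
\begin{proof}
Work under $\nu$. Let $L_t$ be the square root of the likelihood ratio of the first $t$ steps, with $L_0=1$. Given the earlier steps, $L_t$ has mean at least $L_{t-1}(1-\gamma_t/2)$, and $L_t^2$ has mean at most $L_{t-1}^2$. Let $\theta$ be the first $t\ge0$ at which $t=k$, or $L_t>2$, or $\gamma_1+\dots+\gamma_{t+1}>1$. This is a stopping time, and
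\[
1-\E L_\theta\le\E\sum_{t\le\theta}L_{t-1}\gamma_t/2\le b,\qquad
\E(L_\theta-1)^2\le2-2\E L_\theta\le2b.
\]
If $L_\theta>2$, then $L_\theta\le2(L_\theta-1)^2$. If $\theta<k$ and $L_\theta\le2$, then $\sum_t\gamma_t>1$, an event of probability at most $b$. Thus $\E[L_\theta\one\{\theta<k\}]\le4b+2b$, and so $\E L_k\ge1-7b$. The claim follows from $\Hel^2(\nu,\tilde\nu)=2(1-\E L_k)$.
\end{proof}

Condition on the history before a window of length $w\le W$ in which the estimates are valid. Let $\omega_n$ be the path of states and actions, including the final state, that arm $n$ would follow if it were never refused. Let $\nu_n$ be its law. The real arm follows $\omega_n$ until it is refused, and the pairs $(\omega_n,u_n)$ are independent. Let $\tilde\nu_n$ be the law of the path under $\chi_n$ and the planned kernels. Define
\[
I_n=\min\Big\{1,\sum_{t:\ n\text{ is served in slot }t}\delta_{(n,s_n(t),a_n(t))}\Big\},\qquad I=\sum_nI_n .
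\]
Only served visits appear in $I$. This matters in online mode, where a refused request yields no sample.

\begin{lemma}\label{lem:auction}
In such a window,
\[
\E[\text{number of refused arms}]+\sum_n\TV(\nu_n,\tilde\nu_n)\le C\sqrt{N\big(\E I+W\sqrt{N\iota}\big)}.
\]
\end{lemma}
\begin{proof}
\emph{Step 1: fixed prices.} Fix $\eta\in[0,\infty)^w$. For a path of arm $n$ and an independent purse $u$, put $Z_t=\sum_{v\le t}\eta_va(v)$ and $Z=Z_w$. Define
\[
X=\one\{Z\ge u\},\qquad Y=\min\{u,Z\},\qquad
F=\min\Big\{1,\sum_t\delta_{(n,s(t),a(t))}\one\{Z_t<u\}\Big\}.
\]
Let $\zeta=\min\{1,Z\}$. Given the path, $X$ has mean $\zeta$, while $Y$ has mean $\zeta-\zeta^2/2$ and satisfies $Y\le\zeta$. So under any path law,
\begin{equation}\label{eq:purse}
\E X\le2\,\E Y,\qquad \E Z-\E Y\ge\tfrac12\E Y^2 .
\end{equation}
Write $\nu[f]=\sum_n\E_{\nu_n}f$ and $\tilde\nu[f]=\sum_n\E_{\tilde\nu_n}f$, with the purse integrated out.

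The \emph{stopped path} consists of $u$ and the path up to and including the first request with $Z_t\ge u$. It is the whole path if there is no such request. Both $X$ and $Y$ are functions of the stopped path. Let $\rho_n$ be the Hellinger distance between its laws under $\nu_n$ and $\tilde\nu_n$, and let $\rho^2=\sum_n\rho_n^2$. The two laws draw actions in the same way, and differ only in the transitions that follow served requests. Lemmas~\ref{lem:conf} and~\ref{lem:chain}, applied for each value of $u$, give
\begin{equation}\label{eq:rho}
\rho^2\le14\,\nu[F].
\end{equation}
Put $y=\sqrt{\tilde\nu[Y^2]}$. For densities $p,\tilde p$ we have $p-\tilde p=2\sqrt{\tilde p}(\sqrt p-\sqrt{\tilde p})+(\sqrt p-\sqrt{\tilde p})^2$. Since $0\le Y\le1$, Cauchy--Schwarz and the triangle inequality give
\begin{equation}\label{eq:cs}
\nu[Y]-\tilde\nu[Y]\le2\rho y+\rho^2,\qquad \sqrt{\nu[Y^2]}\le y+\rho .
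\end{equation}
When $X=0$ the stopped path contains the whole path. Hence $\TV(\nu_n,\tilde\nu_n)\le\rho_n+\E_{\nu_n}X$, and
\begin{equation}\label{eq:tv}
\sum_n\TV(\nu_n,\tilde\nu_n)\le\sqrt N\rho+\nu[X].
\end{equation}

\emph{Step 2: uniformity in the prices.} Let
\[
\cE=\sum_{f\in\{X,Y,F\}}\ \sup_\eta\Big|\sum_nf(\omega_n,u_n)-\nu[f]\Big| .
\]
We claim that $\E\cE\le CW\sqrt{N\iota}$. Fix $t\le w$ and $b\in[0,1]$. Consider a function $v\one\{Z_t\ge bu\}$ or $v\one\{Z_t<bu\}$, where the weight $v\in[0,1]$ does not depend on $\eta$. The indicator is that of a homogeneous halfspace in $\mathbb R^{w+1}$, evaluated at $(a(1),\dots,a(w),u)$. By Sauer's lemma it takes at most $(N+1)^{w+1}$ patterns on the $N$ arms as $\eta$ varies. Symmetrization and the maximal inequality for finitely many Rademacher sums~\cite{blm} therefore bound its expected uniform deviation by $C(W\iota\sum_n\E v_n^2)^{1/2}$.

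The function $X$ has this form, and $Y=\int_0^1u\one\{Z\ge bu\}\,db$ is an average of such functions. Also $F=\sum_tv_t\one\{Z_t<u\}$, where $v_t$ is the increment at $t$ of $\min\{1,\sum_{t'\le t}\delta_{(n,s(t'),a(t'))}\}$. These weights sum to at most $1$, so $\sum_t(\sum_n\E v_{n,t}^2)^{1/2}\le\sqrt{WN}$. This proves the claim.

\emph{Step 3: the posted prices.} The inequalities of Step 1 hold for every $\eta$. We now evaluate them at the realized prices. In slot $t$, the affordable demand at price $x$ is $\sum_na_n(t)\one\{Z_{n,t-1}+xa_n(t)<u_n\}$. It exceeds $K$ for all $0\le x<\eta_t$. Integrating over $x$ gives
\[
K\eta_t\le\sum_n\big(\min\{u_n,Z_{n,t}\}-\min\{u_n,Z_{n,t-1}\}\big).
\]
The plan meets the budget in expectation in every slot. Summing over $t$, we obtain
\[
\tilde\nu[Z]\le K\sum_t\eta_t\le\sum_nY(\omega_n,u_n)\le\nu[Y]+\cE .
\]
Subtract $\tilde\nu[Y]$ and use \eqref{eq:purse} and \eqref{eq:cs}. This gives $y^2/2\le2\rho y+\rho^2+\cE$, so $y\le5\rho+\sqrt{2\cE}$. Consequently
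\[
\nu[X]\le2\nu[Y]\le2\sqrt{N\nu[Y^2]}\le2\sqrt N\big(6\rho+\sqrt{2\cE}\big).
\]
By \eqref{eq:rho}, $\rho^2\le14(I+\cE)$. The number of refused arms is at most $\nu[X]+\min\{N,\cE\}\le\nu[X]+\sqrt{N\cE}$. With \eqref{eq:tv}, the number of refused arms plus $\sum_n\TV(\nu_n,\tilde\nu_n)$ is at most $C\sqrt{N(I+\cE)}$. Take expectations and apply Jensen's inequality.
\end{proof}

\subsection{The Regret of One Window}

\begin{lemma}\label{lem:window}
Consider a window with valid estimates that starts in $\bs$, with $\tau\le B\le T$ slots left in the block. Let $R$ be its reward and $\bs'$ its final state. With both LP values computed from the same estimates,
\[
V_\tau(\bs)-\E\big[R+V_{\tau-w}(\bs')\big]\le CW\sqrt{N\big(\E I+W\sqrt{N\iota}\big)}+BW\sqrt{N\iota}.
\]
\end{lemma}
\begin{proof}
Independently for each arm, couple $\omega_n$ maximally with a path $\tilde\omega_n$ of law $\tilde\nu_n$. Let $G$ count the arms that are refused or have $\omega_n\ne\tilde\omega_n$. Lemma~\ref{lem:auction} bounds $\E G$. Let $\tilde R$ be the total optimistic reward along the paths $\tilde\omega_n$, and let $\tilde\bs$ be their final states.

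On each served visit of arm $n$, Lemma~\ref{lem:conf} gives $\tilde r_i-\bar r_i\le\sqrt{I_n}$. Using this and Lemma~\ref{lem:lip},
\[
\E R\ge\E\tilde R-W\E G-W\sqrt{N\E I},\qquad
V_{\tau-w}(\bs')\ge V_{\tau-w}(\tilde\bs)-33WG .
\]
It remains to show that $\E[\tilde R+V_{\tau-w}(\tilde\bs)]\ge V_\tau(\bs)-BW\sqrt{N\iota}$.

Continue the policies $\chi_n$ and the planned kernels from $\tilde\bs$. Given $\tilde\bs$, let $U\le NB$ be the expected optimistic reward of this continuation, and let $K_t$ be its expected cost in slot $t$. Then $\E[\tilde R+U]=V_\tau(\bs)$. Each $K_t$ is a sum of $N$ independent variables in $[0,A]$ and has mean at most $K$. By Hoeffding's maximal inequality, the largest excess $e_{\max}=\max_t(K_t-K)^+$ has mean at most $A\sqrt{N\iota}$.

Give the continuation weight $K/(K+e_{\max})$, and give the remaining weight to an all-passive solution. The mixture is feasible for \eqref{eq:lp} at $\tilde\bs$. Hence $V_{\tau-w}(\tilde\bs)\ge U-NBe_{\max}/K$. Take expectations and use $NA/K\le W$.
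\end{proof}

\subsection{Total Regret}

Let $T_1$ be the number of sampling slots, and suppose that $T_1\le T$ and $W\le B\le T$. There are at most $2T/B$ blocks and $3T/W$ windows. Call a pair (arm, window) an \emph{update} if some $m_i$ of that arm changes at the end of that window. Let $\mathcal U$ be the expected number of updates, and let $\cI$ be the expected sum of $I$ over all windows.

We telescope the LP values through each block, ending with $V_0=0$. The regret splits into four kinds of terms.
\begin{itemize}
\item Each sampling slot costs $\xi^{opt}\le N$.
\item At the start of each block, $\tau\xi^{opt}-V_\tau(\bs)\le33WN$ by Lemma~\ref{lem:lip}.
\item Each window costs at most the bound of Lemma~\ref{lem:window}.
\item Each update lowers the LP value by at most $B$, since the updated arm can be made passive in the old solution.
\end{itemize}
The second and third bounds need valid estimates. There are at most $5T$ such terms, each at most $NT$, so by Lemma~\ref{lem:conf} invalid estimates add at most $5N$ in expectation. Sum over the windows by Cauchy--Schwarz. Since $N\ge T^2$, we have $TN^{3/4}\le N\sqrt T$ and $T\sqrt N\le N$. We obtain
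\begin{equation}\label{eq:total}
\Delta(T)\le NT_1+B\,\mathcal U+C\Big(\frac{NWT}B+\sqrt{NWT\,\cI}+N\sqrt{WT\iota}+NB\sqrt\iota\Big).
\end{equation}
Below we also use $W\le2DA/\alpha$.

\noindent\textbf{Online mode.}
If $T\le SAW$, any feasible policy has regret at most $NT\le N\sqrt{SAWT}$, which proves the claim. Otherwise $W\le B\le T$, and $T_1=0$. Each $m_i$ changes at most $1+\log_2T$ times, so $\mathcal U\le CNSA\iota$. An update contributes $I_n\le1$. In a window that is not an update for its arm, the $j$th served visit to $i$ takes place with $m_i>j/2$. Hence
\[
\cI\le\mathcal U+\sum_i\sum_{j=1}^T\frac{64\Gamma\iota}j\le CN\Gamma SA\iota^2 .
\]
With $B=\lceil\sqrt{WT/(SA)}\rceil$, inequality \eqref{eq:total} gives
\[
\Delta(T)\le C\iota N\sqrt{\Gamma SAWT}\le C\iota NA\sqrt{\Gamma DST/\alpha}.
\]

\noindent\textbf{Generative mode.}
Here $\mathcal U=0$. From $T\ge DSA$ and $\alpha\ge1$ we have $W\le B\le T$ and $\Lambda\ge A$. The arms are sampled in parallel, so
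\[
T_1\le S\sum_{a=0}^A\Big\lceil\frac\Lambda{\alpha+a}\Big\rceil\le C\iota S\Lambda=C\iota(\Gamma DSA)^{1/3}T^{2/3}.
\]
If $T_1>T$, the claim follows from $\Delta(T)\le NT$. Otherwise we use \eqref{eq:total}. By \eqref{eq:alloc}, $\delta_{(n,s,a)}\le32\Gamma\iota(\alpha+a)/\Lambda$. The served actions in a slot cost at most $K=\alpha N$, so $\cI\le64\Gamma\iota\alpha NT/\Lambda$. Therefore
\[
\sqrt{NWT\,\cI}\le CNT\sqrt{\Gamma DA\iota/\Lambda}=C\sqrt\iota\,N(\Gamma DSA)^{1/3}T^{2/3}.
\]
With $B=\lceil\sqrt{WT}\rceil$, the remaining terms of \eqref{eq:total} are at most $CN\sqrt{WT\iota}\le C\sqrt\iota\,NW^{1/3}T^{2/3}$. Since $W\le2DA$, the second bound follows. \qed

\end{document}
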